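# Cost of Finite Transmitter Buffers in Bursty Multiple Access Channels with a Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mohajer and Suh determined the sum degrees of freedom (DoF) $D^*$ of the bursty Gaussian multiple access channel with $K$ users of $M$ antennas, an $N$-antenna receiver and an $L$-antenna relay. Their motivation is sensors too simple to store much data, but their scheme codes across arbitrarily many bursts. We ask how much of $D^*$ survives when each user can store only $B$ slots' worth of data. The channels are generic, and the relay and receiver have unlimited memory. First, consider independent traffic that does not saturate the receiver. If $KM\le N+L$, no buffer is needed. Otherwise no finite buffer attains $D^*$, and the loss lies between $\Omega(1/B)$ and $O(\log B/B)$. Second, for single-antenna users, $N\le L<K-N$, and any exchangeable traffic, we determine the sum DoF without buffers exactly. In this setting, the largest ratio of $D^*$ to the bufferless sum DoF over all traffic laws is exactly $1+\sum_{a=N+L+1}^{K}1/a$.

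## I. Introduction

A relay can increase the DoF of a multiple access channel (MAC) with bursty users [1]. It records collisions and describes them to the receiver when the channel is quiet. The physical picture in [1] is that only the relay has substantial storage. The formal model, however, lets every transmission depend on a message that spans the whole communication period.

It is natural to hope that a better scheme would reach the same DoF with all the memory at the relay, as the two-user example of [1] does. This paper shows how far that improvement can go.

### A. Example and Key Idea

**Example 1.** Take three users, each active independently with probability $1/3$, and one antenna at every node.

- When two users collide, the receiver and the relay hold two equations in two unknowns. The relay forwards its equation later, and both packets are recovered.
- When three users collide, they hold two equations in three unknowns. If the users keep nothing, these unknowns never appear again.

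The formula of [1] credits both events with two DoF and gives $26/27$. Abandoning the triple collisions gives $24/27$. We show that no scheme without transmitter buffers exceeds $24/27$, and that no finite buffer reaches $26/27$.

Two observations lead to the general results. First, the information that a user emits depends only on its own traffic, whereas the number of available equations depends on how the users' bursts overlap. Over $\ell$ slots the two differ by order $\sqrt\ell$, and a fixed buffer cannot absorb the difference. Second, an undecodable signal occupies receive dimensions that the relay could have used. It can therefore pay to align the signals that are most likely to be lost.

### B. Main Contribution

Theorem 1 treats all antenna numbers under independent, unsaturated traffic. It determines the loss due to a finite buffer up to a logarithmic factor. The condition $KM\le N+L$, which in [1] characterizes collision-free DoF, also decides whether any finite buffer attains $D^*$.

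Theorem 2 gives the exact bufferless sum DoF for $M=1$, $N\le L<K-N$ and exchangeable traffic. It yields an explicit traffic law that loses a factor of about $1+\ln\frac{K}{N+L}$, and shows that no exchangeable law loses more. Both converses allow arbitrary nonlinear codes, partial decoding of packets and unlimited decoding delay.

### C. Practical Implications

In the lossy case of Theorem 1, coming within $\epsilon$ of $D^*$ requires buffers of order at least $1/\epsilon$ at the users, whatever the relay can store. Buffers also affect the choice of access probability $p$. For independent traffic in the setting of Theorem 2, unrestricted users reach $N$ DoF once $p\ge (N+L)/K$. Bufferless users need $p\ge N/(N+L)$, however large $K$ is.

### D. Related Work

The DoF region in [1] is obtained from noisy network coding [2]. Bursty interference channels with a relay are studied in [3].

Layered coding within one slot of a random access channel was studied by Médard et al. [4]. The closest work to ours is that of Minero, Franceschetti and Tse [5]. For symmetric independent traffic, one receive antenna and no relay, they found the single-slot throughput within one bit and showed that one layer suffices for this. Step 1 of Appendix D adapts their chain-rule argument. A relay couples different slots, which calls for a second bound and a different scheme.

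Goseling, Gastpar and Weber [6] decode sums of colliding packets and code across many slots. They suggest that a short sliding window should suffice in practice, and Theorem 1 quantifies the DoF cost of such a window. Random convolutional codes go back at least to [7]; finite-memory streaming codes are analyzed in [8]. Particular relay-aided access protocols are analyzed in [9]–[11]. We know of no earlier converse for the present channel that accounts for transmitter memory.

Our aligned constellation is the monomial construction of [12], [13], which rests on [14]. The worst-case question in Section V is analogous to one asked for slow fading in [15], and its extremal law resembles the equal-revenue distribution of pricing theory.

## II. Problem Formulation

Let $K\ge2$ and $J=N+L$. There are $T$ slots of $n$ channel uses each. The set $\mathcal A_t$ of active users is constant during slot $t$ and i.i.d. over slots. Its law is *exchangeable*, that is, invariant under permutations of the users. Write $S_{kt}=\mathbf 1\{k\in\mathcal A_t\}$ and $A_t=|\mathcal A_t|$, and let $A$ have the law of $A_t$. The traffic is *independent* if the $S_{kt}$ are i.i.d. $\mathsf{Bern}(p)$ with $0<p<1$.

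The received blocks are

$$
Y_t=\sum_{k\in\mathcal A_t}H_kX_{kt}+H_RX_{Rt}+Z_t,\qquad
Y_{Rt}=\sum_{k\in\mathcal A_t}H_{Rk}X_{kt}+Z_{Rt}.
$$

The noise entries are i.i.d. $\mathcal{CN}(0,1)$, and every transmitted block has energy at most $nP$. The channel matrices are fixed and known to all nodes. They are *generic*: all statements hold outside a set of matrices of Lebesgue measure zero.

An active user receives a fresh packet $W_{kt}$ of independent uniform bits, whose length is chosen by the code. The packet of an inactive user is empty. Between slots, user $k$ keeps a buffer content $Q_{kt}$ that takes at most $P^{nB}$ values, with $Q_{k0}$ fixed. The pair $(X_{kt},Q_{kt})$ is a function of $Q_{k,t-1}$, $W_{kt}$ and the user's own states $S_{k1},\dots,S_{kt}$. This function may depend on $k$ and $t$. One unit of $B$ thus holds one slot of data at one DoF.

Each relay symbol is a function of all symbols the relay has received earlier, and of all past and current states. After slot $T$, the receiver uses $\mathbf Y=(Y_1,\dots,Y_T)$ and all states to *report* a value for some packet bits and erase the rest.

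The throughput is the expected number of reported bits divided by $nT$. The error fraction is the expected number of wrongly reported bits divided by the expected number of reported bits. Let $C_B(P)$ be the supremum of throughputs attainable with vanishing error fraction, over all $n$ and $T$. With logarithms to base 2, define

$$
D_B=\limsup_{P\to\infty}\frac{C_B(P)}{\log P}.
$$

This formulation permits layered codes and asymmetric schedules. It also permits random back-off, since unreported bits can serve as private randomness. Our converses include the case $n=1$ used in [1], while our schemes use long slots.

The sum DoF found in [1] for unrestricted users is $D^*=\min(F^*,G^*)$, where

$$
F^*=\mathbb E\min(MA,J),\qquad G^*=\mathbb E\min(MA+L,N).
$$

We call the traffic *unsaturated* if $F^*\le G^*$. Independent traffic is unsaturated for all sufficiently small $p$.

## III. Main Results

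**Theorem 1.** *Let the traffic be independent and unsaturated. If $KM\le J$, then $D_B=D^*$ for every $B\ge0$. If $KM>J$, there are constants $c,C>0$, depending only on $(K,M,N,L,p)$, such that for every $B\ge0$,*

$$
\frac{c}{B+1}\;\le\; D^*-D_B\;\le\;\frac{C\log(B+2)}{B+1}.
$$

*Proof.* The converse cuts time into frames of order $B^2$ slots and shows that each frame loses order $B$ units of data. The scheme combines a sliding-window code with a relay queue. Details are in Appendices B and C. ∎

For the second result, let $M=1$ and $N\le L<K-N$, so that $G^*=N$. For integers $J\le b\le K$ put

$$
m_b=\mathbb E[A\,\mathbf 1\{A\le b\}],\qquad q_b=\Pr(A>b),\qquad x_b=\frac{L}{b-N}.
$$

A *mode* is a pair of integers $(b,b')$ with $J\le b\le b'\le K$. With $x=x_b$ and $y=N(1-x)/b'$, define

$$
F(b,b')=x\,m_b+y\,m_{b'},\qquad G(b,b')=N\bigl(1-xq_b-(1-x)q_{b'}\bigr).
$$

**Theorem 2.** *Let $M=1$ and $N\le L<K-N$. For every exchangeable traffic law,*

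$$
D_0=\max_{\mu}\ \min\bigl(\mathbb E_\mu F,\ \mathbb E_\mu G\bigr),\tag{1}
$$

*where $\mu$ ranges over probability distributions on modes.*

*Proof.* In mode $(b,b')$, each user sends two layers. The first has $x$ DoF, is aligned at the receiver, and is recovered with the relay's help when $A\le b$. The second has $y$ DoF and is recovered directly when $A\le b'$. Thus $F$ is the decodable load, and $G$ counts the receive dimensions free of undecodable signals. Appendix D proves the converse and Appendix E gives the scheme. ∎

## IV. Light Traffic and Saturation

Sections IV and V assume the setting of Theorem 2. Every mode satisfies $x+y\le1$ and $bx+b'y=J$. Hence, for all $a$,

$$
ax\,\mathbf 1\{a\le b\}+ay\,\mathbf 1\{a\le b'\}\le\min(a,J).\tag{2}
$$

It follows that $F\le F^*$ and $D_0\le D^*$.

### A. Light Traffic

**Corollary 1.** *We have $D_0\le J\max_{J\le b\le K} m_b/b$. Equality holds if a maximizing $b$ satisfies $Jm_b/b\le N(1-q_b)$.*

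*Proof.* The bound follows from $bx+b'y=J$. For equality use the mode $(b,b)$. ∎

For instance, let $N=L=1$ and take independent traffic with $p=1/K$. Then $m_2/2\to1/e$ as $K\to\infty$, while $m_b/b\le1/3$ for $b\ge3$. Hence $D_0\to2/e\approx0.736$, compared with $D^*\to2-3/e\approx0.896$.

### B. Saturation

**Corollary 2.** *For independent traffic, $D_0=D^*$ if and only if $p\ge N/(N+L)$. In that case both equal $N$.*

*Proof.* The only mode with $G=N$ is $(K,K)$, and $F(K,K)=Jp$. So $D_0=N$ exactly when $p\ge N/J$. Inequality (2) is strict at $a=K$ if $b=J$, and at $a=1$ if $b>J$. Therefore $D_0<F^*$ always, and the claim follows from $D^*=\min(F^*,N)$. ∎

By contrast, $p\ge J/K$ gives $\Pr(A\ge J)\ge1/2$, hence $F^*\ge J/2\ge N$ and $D^*=N$.

### C. Between the Two Regimes

Modes with $b<b'$ cannot be dropped from (1). For $K=4$, $N=L=1$ and independent traffic with $p=0.4$, the values are:

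| Mode | $(2,b')$ | $(3,3)$ | $(3,4)$ | $(4,4)$ |
|---|---|---|---|---|
| $F$ | 1.0368 | 0.9984 | 0.9488 | 0.8 |
| $G$ | 0.8208 | 0.9744 | 0.9872 | 1 |

The optimum puts weight $8/13$ on $(3,3)$ and $5/13$ on $(3,4)$, giving $D_0\approx0.9793$. Modes with $b=b'$ reach only about $0.9771$.

## V. The Loss When Transmission Patterns Are Correlated

If the users are always all active or all inactive, the mode $(K,K)$ attains $D^*$, and buffers are unnecessary. Partial correlation can be much more costly.

**Corollary 3.** *Let $\Psi=1+\sum_{a=J+1}^K1/a$. Every exchangeable traffic law has $D_0\ge D^*/\Psi$. There is an exchangeable law with $D^*=N$ and $D_0=N/\Psi$.*

*Proof.* Set $\mu(b,b)=1/((b+1)\Psi)$ for $J\le b<K$, and $\mu(K,K)=1/\Psi$. These weights sum to one. For $J\le j\le K$ they satisfy $\sum_{b\ge j}\mu(b,b)/b=1/(j\Psi)$. Since $F(b,b)=Jm_b/b$,

$$
\mathbb E_\mu F=\frac1\Psi\,\mathbb E\frac{JA}{\max(A,J)}=\frac{F^*}{\Psi},\qquad
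\mathbb E_\mu G\ge N\mu(K,K)=\frac N\Psi .
$$

For the extremal law, let $\gamma=N/(J\Psi)$ and take

$$
\Pr(A=0)=1-\frac NJ,\qquad \Pr(A=J)=\gamma,\qquad \Pr(A=a)=\frac\gamma a\quad(J<a\le K).
$$

Then $F^*=N$ and $m_b=\gamma b$ for all $b\ge J$. Corollary 1 gives $D_0\le J\gamma=N/\Psi$. ∎

## VI. Conclusion

Under independent, unsaturated traffic, memory at the relay replaces memory at the users exactly when $KM\le N+L$. In the remaining cases we determined the cost of a finite buffer up to a factor $\log B$, and closing that gap is open. For $M=1$ and $N\le L<K-N$, we found the bufferless sum DoF and its worst-case ratio to $D^*$. A general formula for multi-antenna users, or for $0<L<N$, is also open.

## Appendix A. Preliminaries

In Appendices A, B and D, information quantities are conditioned on a fixed realization of all states, and $\mathbb E$ averages over the states. These quantities are measured in units of $n\log P$ bits. The term $o(1)$ has magnitude at most $c_1/\log P$, where $c_1$ depends only on the channel. In particular, one slot of noise has differential entropy $o(1)$.

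Let $\tilde Y_t=(Y_t-H_RX_{Rt},\,Y_{Rt})$. This is the output of a $J$-antenna MAC with no relay. Given the states, $\mathbf Y$ is a function of $\tilde{\mathbf Y}=(\tilde Y_1,\dots,\tilde Y_T)$.

**Lemma 1.** *A code with throughput $R$ and error fraction $\varepsilon$ satisfies*

$$
(1-h_2(\varepsilon))\frac{R}{\log P}\le\frac1T\,\mathbb E\sum_\beta I(\beta;\mathbf Y),
$$

*where $\beta$ runs over all packet bits and $h_2$ is the binary entropy function.*

*Proof.* Given the states, suppose $\beta$ is reported with probability $q$ and a report is wrong with probability $e$. Then $\mathbf Y$ carries at least $q(1-h_2(e))$ bits about $\beta$. Sum over $\beta$, average over the states, and use the concavity of $h_2$. ∎

We use three standard facts. In the last two, $X$ is a one-slot block independent of the Gaussian noises.

- **(F1)** If $U_1,U_2,\dots$ are independent, then $\sum_iI(U_i;V)\le I(U_1,U_2,\dots;V)$.
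- **(F2)** If $X$ has energy $O(nP)$, then $I(X;C_1X+Z)\le\operatorname{rank}C_1+o(1)$.
- **(F3)** If $C_2=CC_1$, then $I(X;C_2X+Z_2)\le I(X;C_1X+Z_1)+o(1)$.

For (F3), take $Z_1,Z_2$ independent. The second output then adds at most $h(Z_2-CZ_1)-h(Z_2)=o(1)$ to the information in the first.

Both schemes use a first-in first-out bit queue at the relay. Its arrivals and services in a slot are bounded functions of that slot's state. If mean service exceeds mean arrivals, the expected backlog is bounded. The entries of all but $o(T)$ slots are then delivered by time $T$, in expectation.

In the schemes we fix a large $P$, then a large $T$, and let $n\to\infty$. Error probabilities are averaged over random codebooks. A codeword that violates the energy constraint is replaced by zero; this event has vanishing probability.

## Appendix B. Converse of Theorem 1

Let $\phi(a)=\min(Ma,J)$. Lemma 1, (F1) and (F2) give $D_B\le F^*$. Now assume $KM>J$.

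**Step 1: frames.** Divide time into frames of $\ell$ slots. By repeating the code we may assume that $\ell$ divides $T$. Fix a frame. Let $W_k$ denote user $k$'s packets in it and $\tilde Y$ its outputs. Let $Q^-$ and $Q^+$ be the contents of all buffers at its start and end.

Given $(Q^-,\tilde Y,Q^+)$, the outputs $\tilde Y_t$ of the other frames are independent of $W_k$. Also, $Q^-$ is independent of the frame's packets, and $H(Q^+)\le KB$. Hence

$$
\sum_{\beta\in W_k}I(\beta;\mathbf Y)\le I(W_k;\tilde{\mathbf Y})\le\theta_k+KB,
\qquad \theta_k:=I(W_k;\tilde Y\mid Q^-).\tag{3}
$$

**Step 2: a mismatch in either direction is a loss.** Define

$$
\theta=\sum_k\theta_k,\qquad R_k=I\bigl(W_k;\tilde Y\mid Q^-,(W_j)_{j\ne k}\bigr),\qquad
\Gamma=\sum_{t\in\text{frame}}\phi(A_t)+\frac{c_1\ell}{\log P}.
$$

Independence of the packets gives $\theta_k\le R_k$, so $\Gamma-\theta\ge\Gamma-\sum_kR_k$. The chain rule, (F1) and (F2) give, for each $k$,

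$$
R_k+\sum_{j\ne k}\theta_j\le I(W_1,\dots,W_K;\tilde Y\mid Q^-)\le\Gamma .
$$

Summing over $k$ yields $(K-1)(\Gamma-\theta)\ge\sum_kR_k-\Gamma$. Together, these bounds give

$$
\Gamma-\theta\ge\frac1{K-1}\Bigl|\Gamma-\sum_kR_k\Bigr|.\tag{4}
$$

**Step 3: the mismatch is large.** The conditioning in $R_k$ lets us subtract every other user's signal. Given the states, the users' buffers are independent. Thus $R_k$ is a function of user $k$'s state sequence alone.

Draw independent copies $S_1',S_2'$ of the state sequences of users 1 and 2. Evaluate $\Gamma-\sum_kR_k$ at $(S_1,S_2)$, $(S_1',S_2)$, $(S_1,S_2')$ and $(S_1',S_2')$, and add the results with signs $+,-,-,+$. Every $R_k$ cancels. What remains is $\Sigma=\sum_t\Delta_t$, where

$$
\Delta_t=(S_{1t}-S'_{1t})(S_{2t}-S'_{2t})\bigl[\phi(A'_t+2)-2\phi(A'_t+1)+\phi(A'_t)\bigr],
\qquad A'_t=\sum_{k\ge3}S_{kt}.
$$

The four evaluations have the same distribution, so $4\,\mathbb E|\Gamma-\sum_kR_k|\ge\mathbb E|\Sigma|$.

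Since $\phi(0)=0$ and $\phi(K)=J<K\phi(1)$, the function $\phi$ is not affine on $\{0,\dots,K\}$. The $\Delta_t$ are therefore i.i.d., bounded and centered, with positive variance. Hölder's inequality gives

$$
\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}=\Omega(\sqrt\ell).
$$

By (4), $\mathbb E(\Gamma-\theta)\ge c_2\sqrt\ell$ for a constant $c_2>0$ that depends only on $(K,M,J,p)$. Lemma 1 and (3) now give

$$
D_B\le F^*-\frac{c_2}{\sqrt\ell}+\frac{K^2B}{\ell}.
$$

Choosing $\ell=\lceil(2K^2(B+1)/c_2)^2\rceil$ proves the lower bound on the loss. ∎

## Appendix C. Achievability of Theorem 1

**Step 1: the relay emulates extra antennas.** If $MA_t<N$, the receiver projects away the users' signals. This leaves a clean link from the relay with $\min(L,N-MA_t)$ DoF. The relay sends queued bits over it, and the receiver decodes and subtracts the relay's signal.

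If $MA_t\ge N$, the relay is silent. It rounds the outputs of $j=\min(L,MA_t-N)$ antennas to Gaussian integers and queues them. With probability tending to one, this takes $n(j\log P+O(1))$ bits.

In DoF, mean service minus mean arrivals equals $G^*-F^*\ge0$. If it is zero and $L\ge1$, silencing the users for an arbitrarily small fraction of each slot makes it positive. If $L=0$, there is nothing to queue.

In all but $o(T)$ slots, the receiver thus obtains a relay-free observation in which any $i$ active users have channel rank $\phi(i)$. Rounding loses only $O(1)$ bits per channel use. Indeed, for inputs $X$ and rounded output $\hat Y_R$, the loss is at most $h(Y_R\mid\hat Y_R)-h(Z_R)+H(\hat Y_R\mid X)=O(1)$.

Use independent Gaussian inputs of variance $P/(2M)$ per antenna. Decode in the order $K,K-1,\dots,1$, treating undecoded users as noise. In slot $t$, user $k$ then has mutual information $g_{kt}\log P+O(1)$ per channel use, where

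$$
g_{kt}=\phi\Bigl(\sum_{j\le k}S_{jt}\Bigr)-\phi\Bigl(\sum_{j<k}S_{jt}\Bigr),\qquad \sum_k\mathbb Eg_{kt}=F^*.
$$

If $KM\le J$, then $g_{kt}=MS_{kt}$, and single-slot codes attain $F^*$.

**Step 2: a sliding-window code.** Now let $KM>J$ and $w=\lfloor B/M\rfloor$. We may assume that $w$ is large, by adjusting $C$. Note that $\mathbb Eg_{kt}\ge\gamma:=p(1-p)^{K-1}$. Put

$$
\epsilon=\frac{5M^2\ln w}{p\gamma w},\qquad \varrho_k=\frac{\mathbb Eg_{kt}}p-\epsilon\in(0,M].
$$

A frame has $w^2$ data slots followed by $w$ slots with empty packets. In a data slot, an active user $k$ takes a packet of $\lfloor n\varrho_k\log P\rfloor$ bits. Whenever it is active, it sends the Gaussian codeword indexed by $(t,W_{k,t-w},\dots,W_{kt})$. Codewords with different indices are drawn independently. The last $w$ packets fit in the buffer.

Call a frame *good* if, for all $k$ and all $1\le u\le v\le w^2$,

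$$
\sum_{t=u}^v(\varrho_kS_{kt}-g_{kt})<\sum_{t=v+1}^{v+w}g_{kt}.\tag{5}
$$

The receiver erases frames that are not good or whose relay entries are undelivered. In the other frames, it looks for a packet sequence of user $k$ whose codeword is jointly typical with the observation in each of that user's active slots.

Consider the competing sequences that differ from the true one exactly on a nonempty set $\mathcal T$ of slots. There are at most $P^{n\varrho_k|\mathcal T|}$ of them. Their codewords are independent of the observation on $\mathcal T^+=\mathcal T+\{0,\dots,w\}$. Each therefore passes with probability at most

$$
2^{-n\left(\sum_{t\in\mathcal T^+}g_{kt}\log P-O(|\mathcal T^+|)\right)}.
$$

Every maximal interval of $\mathcal T^+$ has the form $[u,v+w]$ and meets $\mathcal T$ only within $[u,v]$. Summing (5) over these intervals gives $\varrho_k|\mathcal T|<\sum_{t\in\mathcal T^+}g_{kt}$. There are finitely many sets $\mathcal T$ and state patterns in a frame. So for large $P$, good frames are decoded with error probability tending to zero as $n\to\infty$.

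**Step 3: most frames are good.** The summands on the left of (5) are i.i.d., lie in $[-M,M]$, and have mean $-p\epsilon$. Let $z=\gamma w/2$ and $j=v-u+1$. By Hoeffding's inequality, the left side is at least $z$ with probability at most

$$
\exp\Bigl(-\frac{(z+p\epsilon j)^2}{2jM^2}\Bigr)\le\exp\Bigl(-\frac{2p\epsilon z}{M^2}\Bigr)=w^{-5}.
$$

The right side is at most $z$ with probability $e^{-\Omega(w)}$. There are at most $Kw^4$ conditions, so a frame is bad with probability $O(1/w)$. The sum DoF achieved is at least

$$
\frac{w^2}{w^2+w}\,(F^*-Kp\epsilon)-O(1/w)=F^*-O\Bigl(\frac{\log w}{w}\Bigr).\qquad∎
$$

## Appendix D. Converse of Theorem 2

Sums over $b$ are restricted to $J\le b\le K$. For a set $\mathcal S$ of users, $H_{\mathcal S}$ and $H_{R\mathcal S}$ denote its channel matrices to the receiver and to the relay.

**Step 1: the rate profile of a slot.** Fix $t$ and the states before slot $t$. Since $B=0$, this fixes the block $X_k(W_k)$ that user $k$ would send if active. Let $\tilde Y_{\mathcal S}$ be the $J$-antenna output when the active set is $\mathcal S$. Define

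$$
f(\mathcal S)=I(W_{\mathcal S};\tilde Y_{\mathcal S}),\qquad
r(k,\mathcal S)=\sum_{\beta\in W_k}I(\beta;\tilde Y_{\mathcal S})\quad(k\in\mathcal S).
$$

Adding a user adds an independent signal, so $r(k,\mathcal S)$ is nonincreasing in $\mathcal S$.

If $|\mathcal S|\le J$, the $J$-antenna channel of $\mathcal S$ has full column rank. Apply (F3), taking as the second output all the single-user outputs with independent noises. With (F1), this gives

$$
f(\mathcal S)\ge\sum_{k\in\mathcal S}r(k,\{k\})-o(1)\qquad(|\mathcal S|\le J).\tag{6}
$$

For any $\mathcal S\ni k$, the chain rule and (F1) give

$$
f(\mathcal S)\ge r(k,\mathcal S)+f(\mathcal S\setminus\{k\}).\tag{7}
$$

For $1\le a\le J$, let $r_a$ be the average of $r(k,\{k\})$ over $k$. For $a>J$, let $r_a$ be the average of $r(k,\mathcal S)$ over all pairs with $k\in\mathcal S$ and $|\mathcal S|=a$. Put $r_{K+1}=0$ and $\rho_b=r_b-r_{b+1}\ge0$.

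By (6) and (7), the average of $f$ over sets of size $a\ge J$ is at least

$$
\sum_{j=1}^ar_j-o(1)=ar_a+\sum_{b<a}b\rho_b-o(1).\tag{8}
$$

Taking $a=K$ and using (F2),

$$
\sum_bb\rho_b\le J+o(1).\tag{9}
$$

**Step 2: the decodable load.** Let $\mathbf W_t$ denote the packets of slot $t$, and let $\theta_t=\sum_{\beta\in \mathbf W_t}I(\beta;\mathbf Y)$. Given the states, the pairs $(\mathbf W_t,\tilde Y_t)$ are independent over $t$. Hence, for $k\in\mathcal A_t$,

$$
\sum_{\beta\in W_{kt}}I(\beta;\mathbf Y)\le r(k,\mathcal A_t).\tag{10}
$$

Given its size, $\mathcal A_t$ is uniform and independent of the past. Conditionally on the past states, therefore,

$$
\mathbb E\theta_t\le\sum_{a\ge1}\Pr(A=a)\,ar_a=\sum_b\rho_bm_b.\tag{11}
$$

**Step 3: receive dimensions that are wasted.** Let $\Pi_t$ consist of all packets and relay noises before slot $t$. It determines the relay's earlier observations. Define

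$$
\sigma_t=I(\mathbf W_t,Z_{Rt};\mathbf Y\mid\Pi_t).
$$

By independence and (F1), $\sigma_t\ge\theta_t$. The packets and relay noises together determine all channel inputs, so

$$
\sum_t\sigma_t=h(\mathbf Y)-h(Z_1,\dots,Z_T)\le T(N+o(1)).\tag{12}
$$

Let $\mathcal A_t=\mathcal S$ have size $a>J$. We bound $\sigma_t-\theta_t$ from below in two ways.

*First bound.* The pair $(\Pi_t,Y_{Rt})$ determines $X_{Rt}$. Hence

$$
\sigma_t\ge h(Y_t\mid\Pi_t,Y_{Rt})-o(1)=h(\tilde Y_{\mathcal S})-h(Y_{Rt})-o(1)\ge f(\mathcal S)-L-o(1).
$$

By (8) and (10), the average of $\sigma_t-\theta_t$ over such $\mathcal S$ is at least $\sum_{b<a}b\rho_b-L-o(1)$.

*Second bound.* Choose $\mathcal N\subset\mathcal S$ with $|\mathcal N|=N$, and put $\Pi'=(\Pi_t,W_{\mathcal S\setminus\mathcal N})$. The chain rule and (F1) give

$$
\sigma_t\ge\sum_{\beta\in W_{\mathcal S\setminus\mathcal N}}I(\beta;\mathbf Y)+h(Y_t\mid\Pi')-o(1).
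$$

Given $\Pi'$, the pair $(Y_t,Y_{Rt})$ is obtained from $\tilde Y_{\mathcal N}$ by adding known signals and then shifting the first component by a function of the second. Thus

$$
h(Y_t\mid\Pi')=h(\tilde Y_{\mathcal N})-h(Y_{Rt}\mid Y_t,\Pi').
$$

We bound the last entropy symbol by symbol. By strict causality, $\Pi'$ and the first $i-1$ symbols of $Y_{Rt}$ determine the relay's $i$th input. Subtract the known signals from $Y_t(i)$ and apply $H_{R\mathcal N}H_{\mathcal N}^{-1}$. This predicts $Y_{Rt}(i)$ up to the Gaussian error $Z_{Rt}(i)-H_{R\mathcal N}H_{\mathcal N}^{-1}Z_t(i)$. Hence $h(Y_{Rt}\mid Y_t,\Pi')\le o(1)$, and $h(Y_t\mid\Pi')\ge f(\mathcal N)-o(1)$.

Now (6) and (10) yield

$$
\sigma_t-\theta_t\ge\sum_{k\in\mathcal N}\bigl[r(k,\{k\})-r(k,\mathcal S)\bigr]-o(1).
$$

Averaged over $\mathcal S$ and $\mathcal N$, the sum equals $N(r_1-r_a)=N\sum_{b<a}\rho_b$.

**Step 4: averaging.** Each bound above is affine in $\rho$. We may therefore average each of them over $t$ and the past states. By (9), the averaged vectors are bounded, so we can pass to a limit point as the error fraction vanishes and $P\to\infty$. Lemma 1, (11) and (12) then give a vector $\rho\ge0$ with $\sum_bb\rho_b\le J$ and

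$$
D_0\le\min\Bigl(\sum_b\rho_bm_b,\ N-\mathbb E\,\omega_A\Bigr),\qquad
\omega_a=\max\Bigl(N\sum_{b<a}\rho_b,\ \sum_{b<a}b\rho_b-L\Bigr).\tag{13}
$$

Note that $\omega_a=0$ for $a\le J$.

**Step 5: decomposition into modes.** No $\omega_a$ depends on $\rho_K$, so we may increase $\rho_K$ until $\sum_bb\rho_b=J$. Then $\sum_b\rho_b\le1$, and hence $\sum_b(b-N)\rho_b\ge L$.

Split $\rho=\rho'+\rho''$ by assigning mass to $\rho'$ in increasing order of $b$, until $\sum_b(b-N)\rho'_b=L$. No index in the support of $\rho'$ exceeds an index in the support of $\rho''$. Moreover, $\sum_{b<a}(b-N)\rho'_b=\min\bigl(L,\sum_{b<a}(b-N)\rho_b\bigr)$. It follows that

$$
\omega_a=\sum_{b<a}(N\rho'_b+b\rho''_b),\qquad \sum_b(N\rho'_b+b\rho''_b)=N.
$$

Let $\xi_b=\rho'_b/x_b$. This is a probability vector, and $\sum_bb\rho''_b=N\sum_b\xi_b(1-x_b)$. Let $\zeta$ be the probability vector proportional to $(b\rho''_b)_b$, or the point mass at $K$ if $\rho''=0$. Then $\mu=\xi\otimes\zeta$ is supported on modes, and

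$$
\mathbb E_\mu F=\sum_b\rho_bm_b,\qquad
N-\mathbb E_\mu G=\sum_b(N\rho'_b+b\rho''_b)\,q_b=\mathbb E\,\omega_A .
$$

So the bound (13) is at most the right side of (1). ∎

## Appendix E. Achievability of Theorem 2

Here entropies are in bits per channel use, and $P$ runs over powers of two. Implied constants do not depend on $P$.

### A. The Aligned Constellation

Kleinbock and Margulis [14, Theorem A] proved that nondegenerate manifolds are extremal. We use the following consequence. Let $\tau_1=1,\tau_2,\dots,\tau_e$ be distinct monomials in finitely many real variables. For almost every value of the variables there is $\kappa>0$ such that

$$
\Bigl|\sum_iv_i\tau_i\Bigr|\ge\kappa\,\|v\|_\infty^{-e}\qquad\text{for all }v\in\mathbb Z^e\setminus\{0\}.\tag{14}
$$

**Lemma 2.** *Let $J\le b\le K$, $x=x_b$ and $\epsilon>0$. For generic channels there is $\delta>0$ such that, for all large $P$, there is a finite set $\mathcal U\subset\mathbb C$ with $\max_{u\in\mathcal U}|u|^2\le P/16$ and $(x-\epsilon)\log P\le\log|\mathcal U|\le x\log P$, which has the following properties.*

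1. *For every $\mathcal S$, distinct points of $H_{\mathcal S}\,\mathcal U^{\mathcal S}$ are at distance $\Omega(P^{(1-x+\delta)/2})$.*
2. *If $N<|\mathcal S|\le b$ and distinct $u,u'\in\mathcal U^{\mathcal S}$ satisfy $H_{\mathcal S}u=H_{\mathcal S}u'$, then $\|H_{R\mathcal S}(u-u')\|\ge P^{\delta/4}$.*

*Proof.* Take as variables the $2NK$ real and imaginary parts of the user-to-receiver gains. There are $e_s=(s+1)^{2NK}$ monomials of degree at most $s$ in each variable. Let $\mathcal L_s(z)$ be the set of their linear combinations with Gaussian integer coefficients whose real and imaginary parts lie in $[-z,z]$. For rational $\delta\in(0,x)$ put

$$
z=\bigl\lfloor P^{(x-\delta)/(2e_{s+1}+2)}\bigr\rfloor,\qquad \mathcal U=\kappa_0\sqrt P\,z^{-1}\mathcal L_s(z),
$$

where the constant $\kappa_0$ is small enough for the power bound. By (14), different coefficient vectors give different points. Therefore

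$$
\log|\mathcal U|=(x-\delta)\frac{e_s}{e_{s+1}+1}\log P+O(1).
$$

This lies in the required range when $\delta$ is small and $s$ is large.

The set $\kappa_0\sqrt Pz^{-1}\mathcal L_{s+1}(2Kz)$ contains $\mathcal U-\mathcal U$ and every coordinate of every $H_{\mathcal S}u$. By (14), its points are separated by $\Omega(d)$, where $d=P^{(1-x+\delta)/2}$. This proves property 1.

For property 2, consider nonzero $v\in(\mathcal U-\mathcal U)^{\mathcal S}$ with $H_{\mathcal S}v=0$. Such a vector has norm between $\Omega(d)$ and $O(\sqrt P)$, and it is determined by $|\mathcal S|-N$ of its coordinates. By separation, $O((R/d)^{2(b-N)})$ of these vectors have norm at most $R$.

Fix the gains to the receiver, and draw the gains to the relay i.i.d. $\mathcal{CN}(0,1)$. Then

$$
\Pr\bigl(\|H_{R\mathcal S}v\|<P^{\delta/4}\bigr)\le\bigl(P^{\delta/4}/\|v\|\bigr)^{2L}.
$$

Sum this over the $O(\log P)$ dyadic ranges of $\|v\|$. Since $b-N\ge L$, the bound for a range is largest when $R$ is of order $\sqrt P$. Using $x(b-N)=L$, property 2 fails with probability

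$$
O\bigl(P^{(x-\delta)(b-N)-L+\delta L/2}\log P\bigr)=O\bigl(P^{-\delta L/2}\log P\bigr).
$$

This is summable over powers of two. There are countably many choices of $(b,s,\delta,\mathcal S)$, so the Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

### B. One Mode

In mode $(b,b')$, an active user $k$ sends the sum of two codewords that carry independent parts of its packet. The *upper* codeword has i.i.d. symbols $U_k$ uniform on $\mathcal U$ and carries $x$ DoF. The *lower* codeword has i.i.d. symbols $X'_k\sim\mathcal{CN}(0,P^{1-x}/16)$ and carries $y$ DoF. All DoF values below are understood up to an arbitrarily small slack.

Let the active set $\mathcal S$ have size $a$. If $a>b'$, the relay is silent and everything is erased. Suppose now that $a\le b'$.

**Lower layers and relay data.** Let $\mathcal E$ be the column space of $H_{\mathcal S}$. It has dimension $\nu=\min(a,N)$. Since $L\ge N$, the relay can produce any vector at the receiver at a constant-factor cost in power. It sends one Gaussian codeword in $\mathcal E^\perp$ at power $\Theta(P)$, which carries $N-\nu$ DoF free of interference. It sends a second one in $\mathcal E$ at power $\Theta(P^{1-x})$.

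Let $V=H_{\mathcal S}U_{\mathcal S}$. The projection $Y_{\mathcal E}$ of a received symbol onto $\mathcal E$ equals $V$ plus a term of variance $O(P^{1-x})$. By property 1, $V$ can be estimated from $Y_{\mathcal E}$ with error probability $O(P^{-\delta})$. Fano's inequality gives $H(V\mid Y_{\mathcal E})=O(1)$.

Treating $V$ as noise therefore reduces each mutual information of the remaining Gaussian MAC by only $O(1)$. In that MAC, any $i$ users have $\min(i,N)(1-x)\ge iy$ DoF available, and any set containing the relay has $\nu(1-x)$. By the MAC coding theorem [16], the receiver decodes all lower layers together with $\nu(1-x)-ay$ DoF of relay data. The total service of the relay queue is

$$
N-\nu x-ay.\tag{15}
$$

After subtraction, the receiver holds $Y'=V+\text{noise}$, and $H(V\mid Y')=O(1)$.

**Upper layers.** If $a>b$, the upper layers are erased. If $a\le N$, then $V$ determines $U_{\mathcal S}$, so $H(U_{\mathcal S}\mid Y')=O(1)$.

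If $N<a\le b$, the relay rounds its observation to Gaussian integers, obtaining $\hat Y_R$. The vector $V$ and any $a-N$ of the $U_k$ determine the remaining $U_k$. Hence

$$
H(\hat Y_R\mid Y',X'_{\mathcal S})\le H(U_{\mathcal S}\mid Y')+H(\hat Y_R\mid U_{\mathcal S},X'_{\mathcal S})\le(a-N)\,x\log P+O(1).
$$

The relay queues a Slepian–Wolf bin index [16] of $(a-N)x$ DoF. Once it is delivered, the receiver recovers the block of $\hat Y_R$. Property 2 and Fano's inequality then give $H(U_{\mathcal S}\mid Y',X'_{\mathcal S},\hat Y_R)=O(1)$.

Thus, whenever $a\le b$, the receiver has a memoryless observation that leaves only $O(1)$ bits of uncertainty about $U_{\mathcal S}$. By the MAC coding theorem, all upper layers are decodable at rate $\log|\mathcal U|-O(1)$.

**Balance.** If the queue is stable, the mode delivers $xm_b+ym_{b'}=F(b,b')$ DoF. By (15), mean service minus mean arrivals equals

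$$
\begin{aligned}
&\mathbb E\bigl[(N-\min(A,N)x-Ay)\mathbf 1\{A\le b'\}\bigr]-x\,\mathbb E\bigl[(A-N)^+\mathbf 1\{A\le b\}\bigr]\\
&\quad=N(1-q_{b'})-Nx(q_b-q_{b'})-xm_b-ym_{b'}\\
&\quad=G(b,b')-F(b,b').
\end{aligned}
$$

### C. Mixing Modes

Fix $\mu$, and write $\bar F=\mathbb E_\mu F$ and $\bar G=\mathbb E_\mu G$. We may assume that both are positive. Choose $\alpha\in(0,1)$ with $\alpha\bar F<\bar G$.

In every slot, give mode $(b,b')$ a fraction $\alpha\mu(b,b')$ of the channel uses. In the remaining fraction, the users are silent and the relay sends at $N$ DoF. All parts share one relay queue. Its mean service exceeds its mean arrivals by

$$
\alpha(\bar G-\bar F)+(1-\alpha)N\ge\bar G-\alpha\bar F>0.
$$

The scheme uses no transmitter memory and achieves $\alpha\bar F$ DoF. This can be made arbitrarily close to $\min(\bar F,\bar G)$. ∎
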